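# Necessary and Sufficient Conditions for the Convergence of Retrospective Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Retrospective approximation (RA) locates the root of a simulated function by solving a sequence of sample-path problems. Its known convergence theorems need regular sample paths, a uniform law of large numbers, or summable root errors. We determine exactly when convergence is possible, in every dimension. Fix a class of Borel functions, each with one root. Suppose that some adaptive, randomized algorithm finds the root in probability for every function in the class and all unbiased i.i.d. observations. Then an RA algorithm, with a class-dependent solution rule and a clipped average, finds it with probability 1 from any estimator that is consistent in probability at each point. This happens if and only if the root depends continuously on the function under convergence in measure, for some probability measure. If the errors have a uniformly bounded moment of some order above one, the exact condition is instead that the root be a pointwise limit of such continuous maps. For a class that includes all continuous monotone maps with a unique root, the solution rule is a linear program. On that class the original, unclipped average converges for all unbiased i.i.d. observations with finite $p$th moments, $1\le p\le2$, if and only if the sample sizes satisfy $m_1+\dots+m_i=O(m_i^p)$.

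## 1 INTRODUCTION

We study the equation $g(x)=0$, where $g:\mathbb R^d\to\mathbb R^d$ can be evaluated only by simulation. A nonzero target can be subtracted from $g$ and from its estimator, so nothing is lost by taking the target to be zero.

**Stochastic Root Finding Problem (SRFP):**

*Given:* a simulation that returns, for a point $x$ and a sample size $m$, an estimate $\bar y_m(x)$ that tends to $g(x)$ as $m\to\infty$.

*Find:* the root $x^*$ of $g$, assumed unique.

For example, let $x$ be a vector of service rates in a queueing network, and let $g(x)$ be the difference between the long-run delays and their targets. A time average estimates $g(x)$ consistently at each stable design. The run length needed may, however, vary greatly with $x$, and little may be known about the shape of the random function $x\mapsto\bar y_m(x)$.

Chen and Schmeiser (2001) solve the SRFP by *retrospective approximation* (RA). They approximately solve $\bar y_{m_i}(x)=0$ for increasing sample sizes $m_i$. The dependent version, DRA, reuses its random numbers and reports the latest solution. The independent version, IRA, draws new random numbers in each iteration and reports a weighted average of the solutions.

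Their main results, Theorems 1 and 2, give convergence with probability one (w.p.1) for $d=1$. For DRA they assume that the sample paths are monotone, converge uniformly, or cross zero only once. For IRA they assume that the exact sample-path roots $X_i^*$ satisfy
$$\sum_i \mathrm E|X_i^*-x^*|<\infty. \tag{1}$$
None of these conditions is part of the SRFP. We ask what is really needed, and obtain the following answers in every dimension.

- **Consistency at each point is enough for a large class of functions (Theorem 1).** The class contains every scalar function that crosses zero once from below, and every continuous monotone map with a unique root. We modify the stopping rule and clip the IRA average. Convergence w.p.1 then needs only that $\bar y_m(x)\to g(x)$ in probability for each $x$. No moment, rate, uniformity or sample-path property is assumed, and the increasing sample sizes are arbitrary.
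- **The unclipped IRA average has an exact threshold (Theorem 2).** On the same class, it converges for all sample averages with finite $p$th moments, $1\le p\le2$, if and only if $m_1+\dots+m_i=O(m_i^p)$. Hence finite variance suffices for every schedule, and a finite mean suffices for doubling sample sizes.
- **No algorithm solves a class of problems that RA cannot solve (Theorems 3 and 4).** We characterize the classes of functions whose roots can be found by any algorithm. We do so both for merely consistent estimators and for errors with a uniformly bounded moment of order above one. In each case an RA algorithm, with a solution rule built for the class, converges w.p.1 on every such class.

One consequence is that dimension matters. Unbiased observations always suffice for finding the root of a smooth diffeomorphism that is the identity outside the unit ball if $d=1$. If $d\ge2$, no algorithm can do this, even when the observations at each point are bounded (Corollary 1).

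Section 2 describes the algorithms and earlier work. Section 3 contains the convergence theory. Section 4 discusses implementation, and Section 5 gives applications.

## 2 RETROSPECTIVE APPROXIMATION

We first define the sample-path problems, then the algorithms, and then compare them with related approaches.

### 2.1 Sample-Path Approximations

Write $|\cdot|$ for the Euclidean norm. An estimator is a sequence of jointly measurable maps $\bar y_m(x;\underline\omega)$, where $\underline\omega$ is a random-number stream. Fixing $\underline\omega$ gives a *sample-path approximation* of $g$. The estimator is

- *weakly consistent* if, for each $x$, $\bar y_m(x;\underline\omega)\to g(x)$ in probability;
- *strongly consistent* if, for each $x$, this convergence holds w.p.1;
- a *sample average* if $\underline\omega=(\omega_1,\omega_2,\dots)$ is i.i.d. and $\bar y_m(x;\underline\omega)=m^{-1}\sum_{j\le m}y(x;\omega_j)$, where for each $x$ the observation $y(x;\omega_1)$ is integrable with mean $g(x)$.

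Sample averages are strongly consistent.

A sample path may have no root, or spurious roots far from $x^*$. We therefore use the weak form of the equation, due to Minty (1962), which asks for a point $z$ with $\langle f(q),q-z\rangle\ge0$ for all $q$. Fix a dense sequence $q_1,q_2,\dots$ in $\mathbb R^d$, and put
$$w_k=\frac{2^{-k}}{1+|q_k|},\qquad s(v)=\frac{v}{1+|v|}.$$
The map $s$ is 1-Lipschitz, and $|s|<1$. For $f:\mathbb R^d\to\mathbb R^d$ and $1\le K\le\infty$, define the *gap function*
$$G_K(z;f)=\sum_{k=1}^K w_k\max\{0,\langle s(f(q_k)),\,z-q_k\rangle\}.$$
It is nonnegative, convex and 1-Lipschitz in $z$, however irregular $f$ may be. We call $g$ *oriented at $x^*$* if $G_\infty(\cdot\,;g)$ vanishes at $x^*$ and nowhere else.

### 2.2 RA Algorithms

A *schedule* is a deterministic sequence of positive integers $m_1<m_2<\cdots$. Put $M_i=m_1+\dots+m_i$. Throughout, the outputs of an algorithm are assumed to be measurable.

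**RA Algorithms:**

*Components:* a schedule, and a *solution rule* that computes a point from finitely many values of a sample-path approximation.

**Step 0.** Set $i=1$.

**Step 1.** Choose the stream $\underline\omega_i$. DRA uses the same stream in all iterations. IRA uses independent streams with the same distribution.

**Step 2.** Apply the solution rule to $\bar y_{m_i}(\cdot\,;\underline\omega_i)$ to obtain the *retrospective solution* $X_i$.

**Step 3.** DRA reports $X_i$. IRA reports $\bar X_i=M_i^{-1}\sum_{j\le i}m_jX_j$. *Clipped IRA* reports the projection $\hat X_i$ of $\bar X_i$ onto the interquartile box of $X_1,\dots,X_i$. In each coordinate, this box runs from the $\lceil i/4\rceil$th smallest to the $\lceil i/4\rceil$th largest value.

**Step 4.** Increase $i$ by one and return to Step 1.

For oriented functions we use the *gap rule*. Take deterministic integers $K_i\to\infty$ and possibly random tolerances $\epsilon_i\ge0$ with $\epsilon_i\to0$ w.p.1. The rule accepts any $X_i$, found by any method, such that
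$$G_{K_i}\big(X_i;\bar y_{m_i}(\cdot\,;\underline\omega_i)\big)\le\min_z G_{K_i}\big(z;\bar y_{m_i}(\cdot\,;\underline\omega_i)\big)+\epsilon_i. \tag{2}$$
The minimum is the value of a linear program, so such a point always exists.

The original stopping rule is $|X_i-X_i^*|<\epsilon_i$. Suppose that the sample path $f$ is monotone, meaning that $\langle f(x)-f(x'),x-x'\rangle\ge0$ for all $x,x'$, and that $X_i^*$ is a root. Then the gap at $X_i^*$ is zero, so the original rule implies (2) by the Lipschitz property. The same holds for $d=1$ whenever $f\le0$ to the left of $X_i^*$ and $f\ge0$ to its right. In these cases the gap rule only relaxes the original rule.

### 2.3 Related Approaches

Pasupathy and Schmeiser (2009) extend RA to several dimensions, and Pasupathy (2010) studies its parameters and rates. These analyses rest on regularity of the sample paths, such as uniform convergence. For smooth optimization, Newton et al. (2021, Theorem 1) prove that the gradient norms at the RA solutions tend to zero w.p.1. They assume a uniform law for the relative error, a square-integrable envelope, and $\sum_i1/m_i<\infty$. Their setting allows many stationary points, which ours does not. Salim (2019) proves a strong law for i.i.d. random monotone operators, and deduces that cluster points of sample roots are roots. Yu, Banerjee and Ritov (2025) obtain rates for scalar sign-crossing functions under sub-Gaussian noise. Homem-de-Mello (2003) gives schedule conditions for the consistency of independently resampled approximations. These works give sufficient conditions for particular root-finding or optimization methods. We know of no earlier characterization of the SRFPs that can be solved.

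The closest precedent for Theorems 3 and 4 is Dembo and Peres (1994), on deciding which of two sets contains the mean of an i.i.d. sample. This is possible under a first moment exactly when the sets lie in disjoint open sets, and under a higher moment exactly when they lie in disjoint $F_\sigma$ sets. Le Cam and Schwartz (1960) give a related criterion for consistent estimation. In our problem the unknown is a whole function, the algorithm chooses where to look, and it may use common random numbers. The relevant topology is therefore not given in advance and must be extracted from the algorithm.

Several of our tools are borrowed. Hiding a change of mean in rare observations goes back to Bahadur and Savage (1956). Selecting the first hypothesis that has not been refuted is in the tradition of Cover (1973). A similar reduction of adaptive sampling to one distribution appears for bandits in Hanneke and Wang (2024). Lemma 2 uses a standard convexity argument (Hjort and Pollard 1993), and clipping is a variant of the median device of Nemirovsky and Yudin (1983). The probability estimates behind Theorem 2 belong to the theory of complete convergence along subsequences (Asmussen and Kurtz 1980, Gut 1985).

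## 3 CONVERGENCE OF RA ALGORITHMS

We proceed in three cases: (i) one iteration for an oriented function, (ii) a sequence of iterations for an oriented function, and (iii) an arbitrary class of functions.

### 3.1 Case (i): A Single RA Iteration

Lemma 1 identifies two families of oriented functions. Up to a change of sign, the first contains every $g$ allowed in Lemmas 1, 3 and 4 of Chen and Schmeiser (2001). The second contains every continuous monotone or pseudomonotone map with a unique root.

**Lemma 1** *The function $g$ is oriented at $x^*$ if either*

*(a) $d=1$ and $(x-x^*)g(x)>0$ for all $x\ne x^*$; or*

*(b) $g$ is continuous, $x^*$ is its only root, and $\langle g(x),x-x^*\rangle\ge0$ for all $x$.*

**Proof:** In both cases $G_\infty(x^*;g)=0$. In case (a), if $z\ne x^*$, then some $q_k$ lies strictly between $z$ and $x^*$, and its term in $G_\infty(z;g)$ is positive.

In case (b), suppose that $G_\infty(z;g)=0$. By density and continuity, $\langle g(x),x-z\rangle\ge0$ for all $x$. Take $x=z-tg(z)$, divide by $t>0$, and let $t\downarrow0$. This gives $|g(z)|^2\le0$, so $z=x^*$. ∎

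Lemma 2 shows that accuracy at finitely many fixed points controls every solution accepted by the gap rule.

**Lemma 2** *Let $g$ be oriented at $x^*$, and let $\varepsilon>0$. There are $L<\infty$ and $\delta>0$ with the following property. If $K\ge L$,*
$$\max_{k\le L}|f(q_k)-g(q_k)|\le\delta, \tag{3}$$
*and $G_K(z;f)\le\inf G_K(\cdot\,;f)+\delta$, then $|z-x^*|<\varepsilon$.*

**Proof:** Let $\eta>0$ be the minimum of $G_\infty(\cdot\,;g)$ on the sphere $|u-x^*|=\varepsilon$, and put $R=\max\{1,|x^*|+\varepsilon\}$. For $|u-x^*|\le\varepsilon$ we have $w_k|u-q_k|\le2^{-k}R$. Treating the terms with $k\le L$ and $k>L$ separately gives
$$|G_K(u;f)-G_\infty(u;g)|\le R\delta+R2^{-L}.$$
Choose $L$ and $\delta$ so that the right side is at most $\eta/4$. Then also $\delta\le\eta/4$.

Now $G_K(x^*;f)\le\eta/4$, while $G_K(\cdot\,;f)\ge3\eta/4$ on the sphere. By convexity, the latter bound also holds outside the sphere. Since $G_K(z;f)\le\eta/4+\delta\le\eta/2$, the point $z$ lies inside. ∎

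### 3.2 Case (ii): A Sequence of RA Iterations

We say that events $B_1,B_2,\dots$ *guard* the solutions at radius $\varepsilon$ if, w.p.1, $|X_i-x^*|\le\varepsilon$ for every sufficiently large $i$ for which $B_i$ does not occur.

**Lemma 3** *Suppose that for each $\varepsilon>0$ the solutions are guarded at radius $\varepsilon$ by events $B_i$, which may depend on $\varepsilon$.*

*(a) If, for each $\varepsilon$, w.p.1 only finitely many $B_i$ occur, then $X_i\to x^*$ and $\bar X_i\to x^*$ w.p.1.*

*(b) If, for each $\varepsilon$, the $B_i$ are independent and $\mathrm P(B_i)\to0$, then $\hat X_i\to x^*$ w.p.1.*

**Proof:** In (a), the convergence of $X_i$ is immediate, and that of $\bar X_i$ follows from the Toeplitz lemma.

In (b), the strong law for bounded independent variables gives $i^{-1}\sum_{j\le i}\mathbf 1_{B_j}\to0$ w.p.1. Thus, eventually, fewer than $i/4$ of $X_1,\dots,X_i$ are farther than $\varepsilon$ from $x^*$. Both ends of each side of the interquartile box are then within $\varepsilon$ of the corresponding coordinate of $x^*$. Hence $|\hat X_i-x^*|\le\varepsilon\sqrt d$. ∎

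**Theorem 1** *Let $g$ be oriented at $x^*$, and use the gap rule with any schedule.*

*(a) If the estimator is strongly consistent, then DRA converges to $x^*$ w.p.1.*

*(b) If the estimator is weakly consistent, then clipped IRA converges to $x^*$ w.p.1.*

**Proof:** Given $\varepsilon>0$, take $L$ and $\delta$ from Lemma 2, and put
$$B_i=\Big\{\max_{k\le L}|\bar y_{m_i}(q_k;\underline\omega_i)-g(q_k)|>\delta\Big\}. \tag{4}$$
W.p.1 we eventually have $K_i\ge L$ and $\epsilon_i\le\delta$, so these events guard the solutions at radius $\varepsilon$.

In (a), strong consistency at $q_1,\dots,q_L$ shows that w.p.1 only finitely many $B_i$ occur. In (b), each $B_i$ depends only on $\underline\omega_i$, so the events are independent, even if the solver uses earlier solutions as starting points. Weak consistency gives $\mathrm P(B_i)\to0$. Lemma 3 completes both parts. ∎

To treat the unclipped average we need a complete-convergence estimate of the type studied by Asmussen and Kurtz (1980) and Gut (1985). The Appendix gives a proof of the form used here.

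**Lemma 4** *Let $1\le p\le2$ and $M_i=O(m_i^p)$. Let $Z_1,Z_2,\dots$ be i.i.d. real variables with mean zero and $\mathrm E|Z_1|^p<\infty$. Then $\sum_i\mathrm P(|Z_1+\dots+Z_{m_i}|>\delta m_i)<\infty$ for every $\delta>0$.*

**Theorem 2** *Fix a schedule and $p\in[1,2]$.*

*(a) Suppose that $M_i=O(m_i^p)$. Let $g$ be oriented at $x^*$, and let the estimator be a sample average with $\mathrm E|y(x;\omega_1)|^p<\infty$ for each $x$. Then, under the gap rule, IRA satisfies $X_i\to x^*$ and $\bar X_i\to x^*$ w.p.1.*

*(b) Suppose that $\sup_iM_i/m_i^p=\infty$. There are an odd increasing homeomorphism $g$ of $\mathbb R$ and a symmetric variable $Z$ with $\mathrm E|Z|^p<\infty$ such that the following holds. With observations $g(x)+Z$ and exact sample-path roots, w.p.1 the IRA average $\bar X_i$ does not converge to the root $0$.*

**Proof:** For (a), apply Lemma 4 to each coordinate of $y(q_k;\omega_j)-g(q_k)$, $k\le L$. The events (4) then have summable probabilities. The Borel–Cantelli lemma and Lemma 3(a) give the result.

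For (b), choose $i_1<i_2<\cdots$ with $M_{i_k}\ge4^km_{i_k}^p$. Let $Z$ be symmetric, with
$$\mathrm P(|Z|=km_{i_k})=\pi_k:=4^{-k}m_{i_k}^{-p},\qquad k\ge1,$$
and with its remaining mass at zero. Then $\mathrm E|Z|^p=\sum_kk^p4^{-k}<\infty$. Let $\psi$ be the odd piecewise-linear function with $\psi(k)=i_k$ for $k\ge1$, and put $g=\psi^{-1}$. If $\bar Z_j$ is the average noise in iteration $j$, then the sample-path root is $X_j=-\psi(\bar Z_j)$.

Put $\kappa(j)=\min\{k:i_k\ge j\}$ and $a_j=m_j\mathrm P(|Z|\ge\kappa(j)m_j)$. If $j\le i_k$, then $\kappa(j)m_j\le km_{i_k}$. Therefore
$$\sum_ja_j\ge\sum_k\pi_kM_{i_k}=\infty.$$
For independent symmetric variables, Lévy's inequality states that $\mathrm P(\max_l|Z_l|\ge t)\le2\mathrm P(|\sum_lZ_l|\ge t)$. It yields
$$\mathrm P\big(|\bar Z_j|\ge\kappa(j)\big)\ge\tfrac12(1-e^{-a_j})\ge\tfrac14\min\{1,a_j\}.$$
These events are independent, so w.p.1 infinitely many occur. On each of them, $|X_j|\ge i_{\kappa(j)}\ge j\ge M_j/m_j$. Thus
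$$\Big|\bar X_j-\frac{M_{j-1}}{M_j}\bar X_{j-1}\Big|=\frac{m_j|X_j|}{M_j}\ge1$$
infinitely often, which rules out $\bar X_j\to0$. ∎

Every schedule satisfies $M_i\le m_i^2$, so part (b) arises only for $p<2$. In its example DRA converges, by Theorem 1. The unclipped IRA can therefore fail on a problem that DRA solves.

These results also cover the original scalar algorithms, without modification, when $g$ is as in Lemma 1(a) and the sample paths are nondecreasing. We may enlarge $L$ and reduce $\delta$ so that (3) forces $f$ to take both signs. Outside $B_i$ a crossing point then exists, and the original stopping rule implies (2). What the algorithm returns on $B_i$ plays no part in the proofs.

### 3.3 Case (iii): An Arbitrary Class of Functions

Let $\mathcal G$ be a nonempty class of Borel functions $\mathbb R^d\to\mathbb R^d$, and let $r(g)$ denote the unique root, or crossing point, of $g\in\mathcal G$. Algorithms may depend on $\mathcal G$, but not on $g$ or on the estimator.

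We compare RA with the following *general algorithms* for sample averages. A general algorithm has a uniform random seed $U$, independent of $\omega_1,\omega_2,\dots$. At each step it selects a point $x$ and an index $j$, as Borel functions of $U$ and the earlier responses, and it receives $y(x;\omega_j)$. Indices may be repeated, so common random numbers are allowed. Its $n$th estimate $T_n$ is a Borel function of $U$ and the responses up to a stopping time $\tau_n$. The algorithm *solves* a problem if every $\tau_n$ is finite w.p.1 and $T_n\to r(g)$ in probability. Stochastic approximation, bisection methods and RA all have this form.

For a Borel probability measure $\mu$ on $\mathbb R^d$, put
$$\rho_\mu(f,h)=\int\min\{1,|f(x)-h(x)|\}\,\mu(dx).$$
This pseudometric describes convergence in $\mu$-measure. It is separable, because the Borel $\sigma$-field is countably generated.

Lemma 5 attaches one measure to each algorithm. For a finite sequence $H$ of vectors in $\mathbb Z^d$, possibly empty, let $x_H(U)$ be the point that the algorithm selects after the responses $H$.

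**Lemma 5** *For each general algorithm there is a Borel probability measure $\mu$ such that, for every Borel set $N$ with $\mu(N)=0$, w.p.1 no $x_H(U)$ lies in $N$.*

**Proof:** There are countably many sequences $H$. Let $\mu$ be a mixture, with positive weights, of the distributions of the $x_H(U)$. ∎

Lemma 5 applies to integer-valued responses, which we obtain by random rounding. If $W$ is uniform on $[0,1)^d$, then the coordinatewise integer part $\lfloor v+W\rfloor$ has mean $v$ and differs from $v$ by less than 1 in each coordinate.

Both of our general solution rules use the same statistics. Given $\mu$, write $\rho=\rho_\mu$ and fix a $\rho$-dense sequence $h_1,h_2,\dots$ in $\mathcal G$. In iteration $i$, draw $\xi_1,\dots,\xi_i$ from $\mu$, independently of each other and of the streams. For $l\le i$, let $D_{i,l}$ be
$$\frac1i\sum_{t=1}^i\min\{1,|\bar y_{m_i}(\xi_t;\underline\omega_i)-h_l(\xi_t)|\},$$
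rounded down to a multiple of $1/i$. The vector $(D_{i,l})_{l\le i}$ has finitely many possible values, so every function of it is measurable. Put $e_i=\rho(\bar y_{m_i}(\cdot\,;\underline\omega_i),g)$.

**Lemma 6** *W.p.1, for all large $i$, $\max_{l\le i}|D_{i,l}-\rho(g,h_l)|\le e_i+2i^{-1/3}$.*

**Proof:** Condition on the streams. By Hoeffding's inequality, the probability that one of the $i$ unrounded averages differs from its mean $\rho(\bar y_{m_i}(\cdot\,;\underline\omega_i),h_l)$ by more than $i^{-1/3}$ is at most $2i\exp(-2i^{1/3})$. This is summable. Rounding adds an error of at most $1/i$, and replacing the sample path by $g$ adds at most $e_i$. ∎

**Theorem 3** *The following are equivalent.*

*(a) Some general algorithm solves the problem for every $g\in\mathcal G$ and every sample-average estimator of $g$.*

*(b) For some Borel probability measure $\mu$, the root map $r$ is continuous on $(\mathcal G,\rho_\mu)$.*

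*(c) There is a solution rule such that, for every $g\in\mathcal G$ and every schedule, DRA converges to $r(g)$ w.p.1 for every strongly consistent estimator, and clipped IRA converges to $r(g)$ w.p.1 for every weakly consistent estimator.*

**Proof:** Sample averages are strongly consistent and DRA is a general algorithm, so (c) implies (a). Two parts remain.

*Part 1: (b) implies (c).* The rule fits a member of $\mathcal G$ to the sample path and returns its root. That is, let $l_i$ be the first minimizer of $D_{i,l}$ over $l\le i$, and put $X_i=r(h_{l_i})$. By Lemma 6, w.p.1 for all large $i$,
$$\rho(g,h_{l_i})\le\min_{l\le i}\rho(g,h_l)+2e_i+4i^{-1/3}.$$
The minimum on the right tends to zero. Given $\varepsilon>0$, choose $\delta>0$ such that $h\in\mathcal G$ and $\rho(g,h)\le\delta$ imply $|r(h)-r(g)|\le\varepsilon$. The events $B_i=\{e_i>\delta/4\}$ then guard the solutions at radius $\varepsilon$.

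For IRA these events are independent. Weak consistency, Fubini's theorem and bounded convergence give $\mathrm Ee_i\to0$, so $\mathrm P(B_i)\to0$. For DRA, strong consistency and Fubini's theorem show that, for almost every stream, $\bar y_m\to g$ $\mu$-almost everywhere. Hence $e_i\to0$ w.p.1. Lemma 3 gives (c).

*Part 2: (a) implies (b).* Take $\mu$ from Lemma 5, and suppose that $r$ is not continuous for $\rho_\mu$. There are then $\varepsilon>0$ and $g,g_1,g_2,\dots\in\mathcal G$ with
$$\rho_\mu(g_k,g)\le2^{-k},\qquad|r(g_k)-r(g)|\ge2\varepsilon.$$
It follows that $\sum_k|g_k(x)-g(x)|<\infty$ for all $x$ outside a $\mu$-null Borel set $N$. We build an unbiased simulation of $g$ that imitates each $g_k$ in turn.

Let $\omega=(V,W)$, where $V$ is uniform on $(0,1)$ and independent of the rounding variable $W$. Numbers $p_1>p_2>\cdots$ in $(0,1)$, tending to zero, will be chosen below. Write $g_\infty=g$. For $1\le k\le\infty$, put
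$$v_k(x;\omega)=\begin{cases}g_1(x)+\displaystyle\sum_{1\le l<k}\frac{\mathbf 1\{V<p_l\}}{p_l}\big(g_{l+1}(x)-g_l(x)\big),&x\notin N,\\[2mm] g_k(x),&x\in N,\end{cases}$$
and $y_k(x;\omega)=\lfloor v_k(x;\omega)+W\rfloor$. For each $V$ the sum has finitely many nonzero terms. For $x\notin N$,
$$\mathrm E|v_k(x;\omega)|\le|g_1(x)|+\sum_l|g_{l+1}(x)-g_l(x)|<\infty.$$
The expectations telescope, so $y_k(x;\omega)$ is integrable with mean $g_k(x)$ for every $x$ and every $k\le\infty$.

For finite $k$, the simulation $y_k$ involves only $p_1,\dots,p_{k-1}$. Suppose that these have been chosen, and start with $p_0=1$ and $n_0=0$. By (a), there is $n_k>n_{k-1}$ such that the run on $y_k$ has $|T_{n_k}-r(g_k)|<\varepsilon$ with probability at least $3/4$. Since $\tau_{n_k}$ is finite, there is an integer $J_k\ge1$ such that, with probability at least $7/8$, this run uses only indices $j\le J_k$ up to time $\tau_{n_k}$. Set
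$$p_k=\min\{p_{k-1}/2,\ 1/(8J_k)\}.$$

Now run the algorithm on $y_k$ and on $y_\infty$, with the same $U$ and the same $\omega_j=(V_j,W_j)$. With probability at least $7/8$, we have $V_j\ge p_k$ for all $j\le J_k$. In that case $y_k(x;\omega_j)=y_\infty(x;\omega_j)$ for all $x\notin N$ and $j\le J_k$. By Lemma 5, w.p.1 neither run visits $N$.

The three events just described hold together with probability at least $1/2$. When they do, induction on the steps shows that the two runs agree up to time $\tau_{n_k}$. The run on $y_\infty$ therefore satisfies
$$\mathrm P\big(|T_{n_k}-r(g)|>\varepsilon\big)\ge\tfrac12\quad\text{for every }k.$$
Since $y_\infty$ is an unbiased simulation of $g$, this contradicts (a). ∎

Thus, in the absence of further information about the errors, independence and unbiasedness make no more classes solvable than weak consistency does. A uniform moment bound does make more classes solvable, and Theorem 4 says which.

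**Theorem 4** *The following are equivalent.*

*(a) Some general algorithm solves the problem for every $g\in\mathcal G$ and every sample average whose errors $y(x;\omega)-g(x)$ are bounded by 1 in each coordinate.*

*(b) For some Borel probability measure $\mu$, the root map $r$ is a pointwise limit of continuous maps $r_n:(\mathcal G,\rho_\mu)\to\mathbb R^d$.*

*(c) There is a solution rule such that DRA and clipped IRA converge to $r(g)$ w.p.1 for every $g\in\mathcal G$, every schedule, and every sample average that satisfies*
$$\sup_x\mathrm E|y(x;\omega_1)-g(x)|^p<\infty\quad\text{for some }p>1. \tag{5}$$
*The rule uses neither $p$ nor the value of the supremum.*

**Proof:** As before, (c) implies (a). We prove the other implications in three parts.

*Part 1: (a) implies (b).* Take $\mu$ from Lemma 5. Let $T_n(g)$ be the $n$th estimate for the simulation $\lfloor g(x)+W\rfloor$, using the same $U,W_1,W_2,\dots$ for all $g$. With functions applied coordinatewise, put
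$$r_n(g)=\tan\big(\mathrm E\arctan T_n(g)\big).$$
By (a) and bounded convergence, $r_n(g)\to r(g)$.

To prove continuity, let $\rho_\mu(g_k,g)\to0$. Every subsequence has a further subsequence along which $g_k\to g$ $\mu$-almost everywhere, and it suffices to work along the latter. By Lemma 5, w.p.1 we have $g_k(x_H(U))\to g(x_H(U))$ for every $H$. Each $W_j$ is independent of $U$, so w.p.1 none of the countably many vectors $g(x_H(U))+W_j$ has an integer coordinate. Each response in the run for $g$ is therefore unchanged when $g$ is replaced by $g_k$ with $k$ large. Only finitely many responses are used by time $\tau_n$, so w.p.1 $T_n(g_k)=T_n(g)$ for all large $k$. Bounded convergence gives $r_n(g_k)\to r_n(g)$.

*Part 2: the solution rule, assuming (b).* For each integer $n\ge1$, list as $C_{n,1},C_{n,2},\dots$ the sets
$$\{h\in\mathcal G:|r_a(h)-c|\le1/n\text{ for all }a\ge A\},\qquad c\in\mathbb Q^d,\ A\in\mathbb N.$$
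They are closed and cover $\mathcal G$. Let $S_{n,k}$ be the closed ball of radius $1/n$ about the point $c$ that defines $C_{n,k}$. Then $r(C_{n,k})\subseteq S_{n,k}$.

Put $t_i=1/\log(i+1)$ and
$$R_i=\{h\in\mathcal G:|D_{i,l}-\rho(h,h_l)|\le t_i\text{ for all }l\le i\}.$$
If $R_i$ is empty, set $X_i=0$. Otherwise, let $k(n,i)$ be the least $k$ for which $C_{n,k}$ meets $R_i$. Take the largest $n'\le i$ for which the balls $S_{n,k(n,i)}$, $n\le n'$, have a common point, and let $X_i$ be such a point.

We claim that the events $B_i=\{e_i>t_i/2\}$ guard the solutions at every radius. By Lemma 6, w.p.1 we have $g\in R_i$ for all large $i$ for which $B_i$ does not occur. For such $i$, every $h\in R_i$ satisfies $\rho(h,h_l)\le\rho(g,h_l)+2t_i$ for all $l\le i$. Hence
$$\sup_{h\in R_i}\rho(h,g)\le2\min_{l\le i}\rho(g,h_l)+2t_i,$$
and the right side tends to zero.

Let $k_n$ be the least $k$ with $g\in C_{n,k}$. The finitely many sets $C_{n,k}$ with $k<k_n$ are closed and omit $g$, so they eventually miss $R_i$. Thus, for any fixed $n_0$ and all large $i$ for which $B_i$ does not occur, $k(n,i)=k_n$ for all $n\le n_0$. The corresponding balls all contain $r(g)$. Therefore $n'\ge n_0$ and $|X_i-r(g)|\le2/n_0$, which proves the claim.

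*Part 3: the guarding events are rare.* Assume (5). We may take $p\le2$. For a single stream, put
$$Q_m=\int\big|m(\bar y_m(x)-g(x))\big|^p\,\mu(dx).$$
The inequality of von Bahr and Esseen (1965) states that $\mathrm E|\sum_lZ_l|^p\le2\sum_l\mathrm E|Z_l|^p$ for independent centered real variables and $1\le p\le2$. Applying it coordinatewise gives $\mathrm EQ_m\le Cm$ for a constant $C$. Also, $Q_m$ is a nonnegative submartingale, and $\rho(\bar y_m,g)\le Q_m^{1/p}/m$.

For IRA, the $B_i$ are independent. Since $m_i\ge i$,
$$\mathrm P(B_i)\le2C^{1/p}m_i^{1/p-1}\log(i+1)\to0.$$
For DRA, Doob's inequality gives $\mathrm P(\max_{m\le2^n}Q_m>n^22^n)\le C/n^2$. Hence $Q_m=O(m\log^2m)$ w.p.1, so $e_i=o(t_i)$ and only finitely many $B_i$ occur. Lemma 3 gives (c). ∎

## 4 IMPLEMENTATION OF RA ALGORITHMS

We discuss the choice of components and then the effect of clipping.

### 4.1 Choice of Components

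The gap rule costs $K_i$ evaluations of the sample path, and $K_i$ may grow as slowly as desired. Its minimum is found by minimizing $\sum_kw_ku_k$ over $z$ and $u_1,\dots,u_{K_i}$, subject to
$$u_k\ge0,\qquad u_k\ge\langle s(\bar y_{m_i}(q_k)),z-q_k\rangle.$$
Any root-finding method may propose a solution. A proposal that fails (2) can be projected onto the polyhedron that (2) defines. If the sample path is monotone and the method already gets within $\epsilon_i$ of a root, no check is needed.

For the unclipped average, Theorem 2 settles the choice of schedule. Geometric growth works under a first moment. The schedule $m_i=\lceil i^a\rceil$, $a\ge1$, works for all problems covered by the $p$th-moment assumption exactly when $a(p-1)\ge1$.

The rules in Theorems 3 and 4 serve to prove existence. They depend on $\mu$ and on a dense sequence in $\mathcal G$, and we do not claim that they are computationally efficient.

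### 4.2 Effect of Clipping

Clipping needs no tuning. Proposition 1, proved in the Appendix, shows that it leaves the limiting distribution of IRA unchanged in regular problems.

**Proposition 1** *Suppose that the IRA sample-path roots $X_i^*$ are independent, and that $\sqrt{m_i}(X_i^*-x^*)$ converges in distribution to a centered normal vector whose coordinates have positive variances. Suppose also that $\sqrt{m_i}|X_i-X_i^*|\to0$ w.p.1, and that $\sqrt{M_i}(\bar X_i-x^*)$ is bounded in probability. Then $\mathrm P(\hat X_i\ne\bar X_i)\to0$.*

## 5 APPLICATIONS

We first apply the explicit algorithms, and then use the characterizations to classify some natural families of functions.

### 5.1 Quantiles and Steady-State Simulation

The critical-value and tolerance-interval problems of Chen and Schmeiser (2001) have bounded observations that are monotone in $x$. By Theorem 2 with $p=2$ and the remark that follows it, their IRA algorithm converges w.p.1 for every schedule. Condition (1) cannot give this conclusion. Whenever the sample-path roots obey a nondegenerate central limit theorem, $\mathrm E|X_i^*-x^*|$ is at least of order $m_i^{-1/2}$. Then (1) fails for both $m_i=i$ and $m_i=i^2$.

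In steady-state simulation, suppose that at each $x$ the output is stationary, ergodic and integrable, with mean $g(x)$. Time averages are strongly consistent by the ergodic theorem. If $g$ is oriented, Theorem 1 gives convergence of DRA and clipped IRA with no mixing condition.

### 5.2 Solvable and Unsolvable Classes

Let $\mathcal D_d$ be the class of $C^\infty$ diffeomorphisms of $\mathbb R^d$ that equal the identity outside the unit ball. Each has exactly one root, at which its Jacobian is nonsingular.

**Corollary 1** *The class $\mathcal D_1$ satisfies Theorem 3(c). For $d\ge2$, no general algorithm solves the problem for all $g\in\mathcal D_d$ and all sample averages. This remains true if we admit only simulations for which $y(x;\cdot)$ is bounded for each fixed $x$.*

**Proof:** Members of $\mathcal D_1$ are increasing, so Lemma 1 and Theorem 1 apply.

Let $d\ge2$, fix an algorithm, and take $\mu$ from Lemma 5. The open unit ball contains uncountably many disjoint nondegenerate closed segments. One of them, say $[a,b]$, is $\mu$-null.

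Let $\chi_k$ be smooth and equal to 1 on $[a,b]$, with compact support inside both the open ball and the $1/k$-neighborhood of $[a,b]$. The time-one flow $\varphi_k$ of the vector field $\chi_k(x)(a-b)$ belongs to $\mathcal D_d$ and sends $b$ to $a$. The same construction gives $g\in\mathcal D_d$ with $g(a)=0$. Put $g_k=g\circ\varphi_k$. Then $r(g_k)=b\ne a=r(g)$, while for each $x\notin[a,b]$ we have $g_k(x)=g(x)$ for all large $k$.

Apply the construction in Part 2 of the proof of Theorem 3 with $N=[a,b]$. At each $x\notin N$, only finitely many of the differences $g_{l+1}(x)-g_l(x)$ are nonzero. Every simulation $y_k$, $k\le\infty$, is therefore bounded at each $x$, and the algorithm fails on at least one of them. ∎

Either kind of uniformity, in the functions or in the errors, removes this obstruction.

**Corollary 2** *In every dimension:*

*(a) Theorem 3(c) holds for any equicontinuous class of functions whose unique roots lie in one compact set.*

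*(b) Theorem 4(c) holds for the class of all continuous $g$ with a root $x^*$ such that $\inf_{|x-x^*|\ge\varepsilon}|g(x)|>0$ for every $\varepsilon>0$. This class contains $\mathcal D_d$.*

**Proof:** Let $\mu$ give mass $2^{-k}$ to $q_k$. Convergence in $\rho_\mu$ is then convergence at every $q_k$.

In (a), equicontinuity makes such convergence $g_n\to g$ locally uniform. Every cluster point of the bounded sequence $r(g_n)$ is therefore a root of $g$. Hence $r$ is continuous.

In (b), put $\beta_n=n+\max_{k\le n}|q_k|$, and define the continuous maps
$$r_n(g)=\frac{\sum_{k\le n}q_k\,e^{-\beta_n|g(q_k)|}}{\sum_{k\le n}e^{-\beta_n|g(q_k)|}}.$$
Given $\varepsilon>0$, let $c>0$ be the infimum in the statement. Some $q_k$ has $|g(q_k)|\le c/2$. For large $n$, it follows that
$$|r_n(g)-x^*|\le\varepsilon+n(\beta_n+|x^*|)e^{-c\beta_n/2}.$$
The last term tends to zero, because $\beta_n\ge n$. Thus $r_n(g)\to r(g)$, and Theorem 4 applies. ∎

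## 6 CONCLUSIONS

We have replaced the sufficient conditions for the convergence of RA by exact ones. With merely consistent estimators, a class of SRFPs is solvable precisely when its root map is continuous under convergence in some probability measure. With a uniformly bounded error moment of order above one, it is solvable precisely when the root map is a pointwise limit of such maps. In both settings an RA algorithm converges w.p.1 whenever any algorithm converges in probability. For oriented functions the solution rule is a linear program, and $M_i=O(m_i^p)$ is the exact schedule condition for the unclipped IRA average under $p$th moments.

Our theorems concern convergence and give no rates. Questions left open include (1) efficient solution rules for solvable classes that are not oriented, and (2) the characterization when a moment of order above one is finite at each point but not uniformly bounded.

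## REFERENCES

Asmussen, S. and T. G. Kurtz (1980). Necessary and Sufficient Conditions for Complete Convergence in the Law of Large Numbers. *Annals of Probability* **8**, 176–182.

Bahadur, R. R. and L. J. Savage (1956). The Nonexistence of Certain Statistical Procedures in Nonparametric Problems. *Annals of Mathematical Statistics* **27**, 1115–1122.

Chen, H. and B. W. Schmeiser (2001). Stochastic Root Finding via Retrospective Approximation. *IIE Transactions* **33**, 259–275.

Cover, T. M. (1973). On Determining the Irrationality of the Mean of a Random Variable. *Annals of Statistics* **1**, 862–871.

Dembo, A. and Y. Peres (1994). A Topological Criterion for Hypothesis Testing. *Annals of Statistics* **22**, 106–117.

Gut, A. (1985). On Complete Convergence in the Law of Large Numbers for Subsequences. *Annals of Probability* **13**, 1286–1291.

Hanneke, S. and K. Wang (2024). A Complete Characterization of Learnability for Stochastic Noisy Bandits. arXiv:2410.09597.

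Hjort, N. L. and D. Pollard (1993). Asymptotics for Minimisers of Convex Processes. Technical report, Yale University.

Homem-de-Mello, T. (2003). Variable-Sample Methods for Stochastic Optimization. *ACM Transactions on Modeling and Computer Simulation* **13**, 108–133.

Le Cam, L. and L. Schwartz (1960). A Necessary and Sufficient Condition for the Existence of Consistent Estimates. *Annals of Mathematical Statistics* **31**, 140–150.

Minty, G. J. (1962). Monotone (Nonlinear) Operators in Hilbert Space. *Duke Mathematical Journal* **29**, 341–346.

Nemirovsky, A. S. and D. B. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*, New York: Wiley.

Newton, D., R. Bollapragada, R. Pasupathy and N. K. Yip (2021). Retrospective Approximation for Smooth Stochastic Optimization. arXiv:2103.04392.

Pasupathy, R. (2010). On Choosing Parameters in Retrospective-Approximation Algorithms for Stochastic Root Finding and Simulation Optimization. *Operations Research* **58**, 889–901.

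Pasupathy, R. and B. W. Schmeiser (2009). Retrospective-Approximation Algorithms for the Multidimensional Stochastic Root-Finding Problem. *ACM Transactions on Modeling and Computer Simulation* **19**, Article 5.

Rosenthal, H. P. (1970). On the Subspaces of $L^p$ ($p>2$) Spanned by Sequences of Independent Random Variables. *Israel Journal of Mathematics* **8**, 273–303.

Salim, A. (2019). A Strong Law of Large Numbers for Random Monotone Operators. arXiv:1910.04405.

von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th Absolute Moment of a Sum of Random Variables, $1\le r\le2$. *Annals of Mathematical Statistics* **36**, 299–303.

Yu, Y., M. Banerjee and Y. Ritov (2025). The Root Finding Problem Revisited: Beyond the Robbins-Monro Procedure. arXiv:2508.17591.

## Appendix: Proofs of Lemma 4 and Proposition 1

**Proof of Lemma 4:** Write $Z=Z_1$, and let $C$ denote constants that may change from line to line. The schedule condition gives
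$$A(t):=\sum_{i:\,m_i\le t}m_i\le Ct^p\qquad(t>0).$$
For $b>p$, summing over dyadic ranges gives
$$\sum_{i:\,m_i\ge t}m_i^{1-b}\le\sum_{n\ge0}(2^nt)^{-b}A(2^{n+1}t)\le Ct^{p-b}. \tag{6}$$

Put $Z^{(m)}_l=Z_l\mathbf 1\{|Z_l|\le m\}$ and $Z^{(m)}=Z^{(m)}_1$. The probabilities that truncation changes the sums are summable, because
$$\sum_im_i\mathrm P(|Z|>m_i)\le\mathrm EA(|Z|)\le C\,\mathrm E|Z|^p<\infty.$$
It remains to treat the truncated sums. Take $b=2$ if $p=1$. If $p>1$, take any $b$ with $b(p-1)>2$. In both cases $b\ge2$ and $b>p$.

For independent centered variables $Y_l$ and $b\ge2$, Rosenthal's (1970) inequality states that
$$\mathrm E\Big|\sum_lY_l\Big|^b\le C_b\Big[\sum_l\mathrm E|Y_l|^b+\Big(\sum_l\mathrm EY_l^2\Big)^{b/2}\Big].$$
Since $\mathrm EZ^{(m)}\to0$, this and Markov's inequality give, for large $m$,
$$\mathrm P\Big(\Big|\sum_{l\le m}Z_l^{(m)}\Big|>\delta m\Big)\le C\Big[m^{1-b}\,\mathrm E|Z^{(m)}|^b+\big(m^{-1}\mathrm E|Z^{(m)}|^2\big)^{b/2}\Big].$$
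By (6) with $t=|Z|$, the first terms sum along the schedule to at most $C\,\mathrm E|Z|^p$. If $p=1$, the second term equals the first. If $p>1$, the second term is at most $(m^{1-p}\mathrm E|Z|^p)^{b/2}$, which is summable over all positive integers $m$. ∎

**Proof of Proposition 1:** Choose $c>0$ so that each coordinate of the limiting normal vector exceeds $2c$ with probability greater than $2/5$. Put $n=\lfloor9i/10\rfloor$, and fix a coordinate.

By the strong law for independent indicators, w.p.1 for all large $i$, more than $2n/5$ of the indices $j\le n$ have $X_j^*-x^*>2c/\sqrt{m_j}$ in that coordinate. All but finitely many of these indices also satisfy
$$X_j-x^*>c/\sqrt{m_j}\ge c/\sqrt{m_n}$$
in that coordinate. Since $2n/5\sim0.36\,i$, their number eventually exceeds $\lceil i/4\rceil$. The same argument applies below $x^*$. Hence, w.p.1 for all large $i$, the interquartile box contains the cube of half-width $c/\sqrt{m_n}$ centered at $x^*$.

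Finally, $M_i\ge(i-n)m_n\ge i\,m_n/10$, so $M_i^{-1/2}=o(m_n^{-1/2})$. Because $\sqrt{M_i}(\bar X_i-x^*)$ is bounded in probability, $\bar X_i$ lies in that cube with probability tending to one. The projection then leaves it unchanged. ∎
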